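# Asymptotically Optimal Worker Discrepancy for SGD without Gradient Delay on High-Dimensional Adversarial Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous SGD without gradient delay, each worker adds its own recent gradients to a stale average model. The maximal distance between local models, called the discrepancy, is regarded as the quantity to keep small. We determine how small it can be made by any protocol with the same merge schedule, including nonlinear and randomized ones. We measure the regret of the average model over $T$ adversarial linear losses in dimension at least $3T$, with gradients bounded by $L$ and comparator bounded by $F$. As the staleness $\tau$, the number of workers and $T/\tau$ grow, we find the minimax regret under every bound on the time-averaged discrepancy, up to a factor $1+o(1)$. For the bound $\delta\tau F/\sqrt T$ it is $r(\delta)LF\sqrt T$, where $r$ is an explicit function with four pieces. The original algorithm, with a tuned constant learning rate, is optimal including the leading constant exactly when $\delta\ge3/4$. Below this threshold a simple variant beats it, by a factor that tends to $3/2$ as $\delta\to0$. The same curve holds for $H$-smooth convex losses if $HF\tau^2=o(L\sqrt T)$. The lower bound rests on a construction that hides all predictable information in a few workers. For large staleness and many workers, it also shows that linear protocols are nearly optimal on linear losses under any merge schedule, in the regime of regret $O(LF\sqrt T)$.

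## 1 Introduction

Distributed training can hide communication by letting workers compute while earlier updates are merged. The paper *Asynchronous SGD without Gradient Delay for Efficient Distributed Training*, cited below as [AS], analyzes such a method as its Algorithm 2. Related merge rules appear in Shen et al. (2019) and Kale et al. (2025). For the average model, [AS] gives regret $O(\tau^2+\sqrt{\tau T})$ on adversarial smooth convex losses, and $O(\tau^2+\sqrt T)$ on i.i.d. losses with small noise.

The thesis of [AS] is that convergence is governed by the maximal pairwise distance between local models. Its Lemma 3.3 bounds this distance after a merge by $L\tau\eta$, where $\eta$ is the learning rate. We ask whether another protocol could keep the workers closer together without losing regret.

Two extreme cases are understood. The sequential minimax regret is $LF\sqrt T$ (Abernethy et al., 2008). If the models must coincide, the workers cannot use their fresh gradients. This is learning with delayed feedback, where the regret has order $\sqrt{\tau T}$ (Weinberger & Ordentlich, 2002; Zinkevich et al., 2009). We know of no published lower bound that connects the two cases.

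The closest work on discrepancy is that of Nadiradze et al. (2020). They show that bounded inconsistency suffices for SGD, and that adversarial inconsistency slows it down. We prove a bound in the opposite direction: low regret requires inconsistency. Patel et al. (2023) give minimax bounds for federated online learning, but they evaluate each worker at its own model and do not constrain the distance between models.

Our analysis uses several known ideas. These are orthogonal adversarial gradients (Abernethy et al., 2008), repeated losses and interleaved learners (Weinberger & Ordentlich, 2002), random rotations (as in Woodworth et al., 2018), worst-case analysis through Gram matrices (Drori & Teboulle, 2014), and virtual iterates (Mania et al., 2017; Stich, 2019). Repeated losses alone miss the correct constant near the sequential rate. The construction that finds it, Lemma 3.4, is new to our knowledge.

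We make three contributions, all for adversarial losses in high dimension, with large staleness and many workers. First, we find the minimax regret as a function of the time-averaged discrepancy, for the schedule of Algorithm 2 with many cycles (Theorem 3.7). Second, for any merge schedule, a protocol with regret close to $LF\sqrt T$ must have nearly the discrepancy of the rule of [AS], at almost every iteration (Theorem 3.6). Third, on linear losses, any protocol with regret $O(LF\sqrt T)$ is nearly matched by a linear one in both regret and discrepancy (Theorem 3.5). A cruder bound holds for every number of workers from two upward (Theorem 3.3).

## 2 Algorithm Description

We first describe the protocols that the lower bounds cover, and then the family that attains them. "Algorithm 2" always means Algorithm 2 of [AS].

### 2.1 General protocols

There are $W\ge2$ workers and $T$ iterations. At iteration $t$, worker $w$ holds a model $x_{t,w}\in\mathbb R^n$ and then receives a loss $f_{t,w}$.

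A *merge schedule* with staleness at most $\tau$ is a nondecreasing integer function $\pi\ge0$ with $t-\tau\le\pi(t)\le t-1$. At time $t$, the iterations $s\le\pi(t)$ are *public*. The iterations in
$$Q_t=\{\pi(t)+1,\dots,t-1\}$$
are *private*. We write $\tau_t=|Q_t|<\tau$.

A *protocol* chooses $x_{t,w}$ as a function of a shared random seed, all workers' public losses, and the private losses of worker $w$. We require only that these functions be measurable and bounded, with an arbitrary bound. Messages, memory and computation are unlimited, and the horizon is known.

Algorithm 2 uses the *cyclic schedule*. Here $\tau=2\beta$, time is divided into cycles of $\beta$ iterations, and during cycle $j$ the public iterations are those of cycles $1,\dots,j-2$. For this schedule we assume that $\tau$ divides $T$. We call cycles $2j-1$ and $2j$ together the $j$-th *block*. No iteration of a block becomes public before the block ends.

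### 2.2 Linear protocols

A symmetric $T\times T$ matrix $K$ defines the following protocol.

```
Algorithm K: linear protocol with kernel K.
Worker w, iteration t:
  1  obtain the averages ḡ_s for s ≤ π(t)
  2  x_{t,w} = − Σ_{s ≤ π(t)} K_{ts} ḡ_s − Σ_{s ∈ Q_t} K_{ts} g_{s,w}
  3  compute g_{t,w} = ∇f_{t,w}(x_{t,w}) and queue it for the server
Server:
  4  form ḡ_s = (1/W) Σ_w g_{s,w} and publish it according to π
```

Algorithm 2, started at $0$ with constant learning rate $\eta$, has kernel $\eta\mathbf 1\mathbf 1^\top$. For the cyclic schedule we use three kernels with entries in $\{0,1\}$:

- $K^{(1)}_{ts}=1$ always. This is Algorithm 2.
- $K^{(2)}_{ts}=1$ if the cycles of $s$ and $t$ have the same parity. Two copies of Local SGD alternate, and one is merged while the other trains.
- $K^{(3)}_{ts}=1$ if $s\equiv t\pmod\tau$. This is the interleaving of Weinberger & Ordentlich (2002).

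## 3 Analysis

Our main result is Theorem 3.7. It shows that a combination of these three kernels is asymptotically minimax optimal for every bound on the time-averaged discrepancy. We work in the adversarial setting of [AS, Theorem 3.5]. This matters: on i.i.d. smooth losses, mini-batching attains the sequential rate with identical models (Dekel et al., 2012).

The losses are convex, with $\|\nabla f_{t,w}\|\le L$ and $H$-Lipschitz gradients. The case $H=0$ is that of linear losses. As in [AS], let $x_t$ and $f_t$ be the averages of $x_{t,w}$ and $f_{t,w}$ over the workers. The regret and the discrepancy of a protocol are
$$R=\sup_{f,\ \|x^*\|\le F}\ \mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(x^*)\big),\qquad \Delta_t=\sup_f\ \max_{w,w'}\ \mathbb E\|x_{t,w}-x_{t,w'}\| .$$
The suprema run over loss sequences fixed in advance, and the expectations are over the seed.

For the cyclic schedule, $R^*(\Delta)$ is the infimum of $R$ over protocols with $\frac1T\sum_t\Delta_t\le\Delta$. We define $R^*_{\max}(\Delta)$ in the same way under the constraint $\max_t\Delta_t\le\Delta$.

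We start with linear protocols. Put $D_t(K)=2L\sum_{s\in Q_t}|K_{ts}|$.

**Lemma 3.1.** *(a) If $K\succeq\eta\mathbf 1\mathbf 1^\top$ with $\eta>0$, then Algorithm K satisfies $\Delta_t\le D_t(K)$ and*
$$R\le\frac{F^2}{2\eta}+\frac{L^2}{2}\operatorname{tr}K+\frac H8\sum_tD_t(K)^2 . \tag{1}$$
*(b) If $K=\eta\mathbf 1\mathbf 1^\top$, $n\ge2$ and $T$ is even, then $\Delta_t=2\eta L\tau_t$ and*
$$R\ge\min\Big\{\frac{F^2}{2\eta}+\frac{\eta L^2T}{2},\ \frac{LFT}{2}\Big\}.$$

All proofs are given in Appendix A. With $\eta=F/(L\sqrt T)$, the lemma gives Algorithm 2 regret at most $LF\sqrt T+HF^2\tau^2/2$. This follows from the standard virtual-iterate argument, and we do not claim it as new.

For lower bounds we use *configurations*, which are fixed arrays of vectors $g_{t,w}\in\mathbb R^n$. Write $\bar g_t=\frac1W\sum_wg_{t,w}$ and $S=\sum_t\bar g_t$. Let $V_t$ be the span of all vectors that are public at time $t$. The *view* of worker $w$ is the span of $V_t$ and $\{g_{s,w}:s\in Q_t\}$, and $P_{t,w}$ is the orthogonal projection onto it. A configuration is *admissible* if:

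1. $\|g_{t,w}\|\le1$ for all $t,w$;
2. $\bar g_t\perp V_t$ for all $t$;
3. every worker with $P_{t,w}\bar g_t\ne0$ for some $t$ has the same sequence of vectors as some other worker.

Its *leak* at time $t$ is $\ell_t=\frac1W\sum_w\|P_{t,w}\bar g_t\|$. The leak measures how much of the next average gradient the workers can predict.

**Lemma 3.2.** *For every merge schedule, every protocol and every admissible configuration,*
$$R\ge LF\|S\|-\frac L2\sum_t\ell_t\Delta_t . \tag{2}$$

Giving all workers the same orthonormal sequence yields $R\ge LF\sqrt T$ when $n\ge T$. Repeating one vector throughout a block yields the next result.

**Theorem 3.3.** *Consider the cyclic schedule with $H=0$, $W\ge2$ and $n\ge T/\tau$. If $F\sqrt{\tau/T}\le\Delta\le F$, then*
$$\frac{LF^2\tau}{2\Delta}\Big(1-\frac{\Delta^2}{F^2}\Big)\le R^*(\Delta)\le R^*_{\max}(\Delta)\le\frac{LF^2\tau}{2\Delta}+LF\sqrt T .$$

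Within this range, the bounds agree asymptotically when $\Delta$ is small compared with both $F$ and $\tau F/\sqrt T$. By Lemma 3.1(b), for $T\ge4\tau$, Algorithm 2 with a constant rate and $\max_t\Delta_t\le\Delta$ has regret at least $LF^2(\tau-1)/\Delta$. So in this regime, for large $\tau$, a factor of two can be gained over Algorithm 2 with its best constant rate, and no more.

### 3.1 Precursor gradient analysis

Near the sequential rate, we want gradients that are weakly correlated across private iterations. Giving such a sequence to every worker leaks too much. A worker can combine $\tau$ correlations of size $\lambda$ into a prediction of norm about $\lambda\sqrt\tau$.

We therefore split the sequence. Most workers receive vectors orthogonal to all future average gradients. A few small groups receive *precursors*, which carry all the correlation and are masked by noise. The noise cancels in the average, and the leak falls to $\lambda$.

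A *test matrix with weights* $\lambda_t\ge0$ is a symmetric matrix $G\succeq0$ such that
$$G_{tt}=1,\qquad |G_{st}|\le\lambda_t\ \ (s\in Q_t),\qquad G_{st}=0\ \ (s\le\pi(t)). \tag{3}$$

**Lemma 3.4.** *For $Z\ge1$ and $\varepsilon\in(0,1)$ there is $N_0(Z,\varepsilon)$ with the following property. Let $\tau,W\ge N_0$, and fix a merge schedule with staleness at most $\tau$. For every test matrix $G$ with weights $\lambda_t\le Z/\tau$, there is an admissible configuration in $\mathbb R^{2T}$ with*
$$\ell_t\le\lambda_t\quad\text{for all }t,\qquad \|S\|\ge(1-\varepsilon)\sqrt{\mathbf 1^\top G\mathbf 1}.$$

Test matrices are the dual variables of the problem of choosing a kernel. This gives a comparison between arbitrary and linear protocols.

**Theorem 3.5.** *For $\varepsilon\in(0,1)$ there is $N(\varepsilon)$ such that the following holds for $H=0$, $\tau,W\ge N$, $n\ge2T$ and every merge schedule with staleness at most $\tau$. Given any protocol with regret $R$ and discrepancies $\Delta_t$, there is a linear protocol with regret at most $(1+\varepsilon)R$ whose discrepancies $\Delta'_t$ satisfy*
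$$\frac1T\sum_t(\Delta'_t-\Delta_t)_+\le\varepsilon\,\frac{\tau R}{LT}.$$

When $R=O(LF\sqrt T)$, the excess is an $O(\varepsilon)$ fraction of the natural scale $\tau F/\sqrt T$. At the sequential regret we can identify the necessary discrepancy iteration by iteration.

**Theorem 3.6.** *Let $\varepsilon\in(0,1/4]$, $\tau,W\ge N_0(1,\varepsilon)$ and $n\ge2T$. Under any merge schedule with staleness at most $\tau$, every protocol with $R\le(1+\varepsilon)LF\sqrt T$ satisfies*
$$\frac1T\sum_t\Big(\frac{2\tau_tF}{\sqrt T}-\Delta_t\Big)_+\le6\sqrt\varepsilon\,\frac{\tau F}{\sqrt T}.$$

The quantity $2\tau_tF/\sqrt T$ is exactly the discrepancy of Algorithm 2 with $\eta=F/(L\sqrt T)$. Just after a merge it equals $L\tau\eta$, the bound of [AS, Lemma 3.3].

### 3.2 The minimax curve

For the cyclic schedule, define
$$V(\lambda)=\min\{1+(3\beta-1)\lambda,\ 2+(2\beta-2)\lambda\},$$
$$\Psi(\Delta)=\max_{0\le\lambda\le1}\Big\{LF\sqrt{TV(\lambda)}-\tfrac12\lambda L\Delta T\Big\}. \tag{4}$$
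Note that $\Psi(0)=LF\sqrt{\tau T}$. Since $\sqrt{V(\lambda)}\le1+(3\beta-1)\lambda/2$, we also have $\Psi(\Delta)=LF\sqrt T$ for $\Delta\ge(3\beta-1)F/\sqrt T$.

**Theorem 3.7.** *For $\varepsilon\in(0,1)$ there is $N(\varepsilon)$ such that, if $\tau,W,T/\tau\ge N$ and $n\ge3T$, then for every $\Delta\ge0$,*
$$(1-\varepsilon)\Psi(\Delta)\le R^*(\Delta)\le\Psi(\Delta)+\tfrac98HF^2\tau^2 .$$
*The upper bound needs none of the size conditions. It is attained by a kernel $\eta_1K^{(1)}+\eta_2K^{(2)}+\eta_3K^{(3)}$ with $\eta_i\ge0$.*

**Corollary 3.8.** *Fix $\delta>0$ and put $\Delta=\delta\tau F/\sqrt T$. Let $\tau,W,T/\tau\to\infty$ with $n\ge3T$ and $HF\tau^2=o(L\sqrt T)$. Then*
$$\frac{R^*(\Delta)}{LF\sqrt T}\to r(\delta)=\begin{cases}1,&\delta\ge3/2,\\ \frac3{4\delta}+\frac\delta3,&3/4\le\delta\le3/2,\\ 2-\delta,&1/2\le\delta\le3/4,\\ \frac1{2\delta}+\delta,&\delta\le1/2.\end{cases}$$
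*Under the same budget, Algorithm 2 with the best constant learning rate has limiting ratio $1$ for $\delta\ge3/2$ and $\frac3{4\delta}+\frac\delta3$ otherwise. It is therefore asymptotically optimal if and only if $\delta\ge3/4$.*

## 4 Numerical Results

We ran no experiments. The table evaluates Corollary 3.8. Regret is in units of $LF\sqrt T$, and learning rates are in units of $F/(L\sqrt T)$.

| Budget $\delta$ | Minimax regret | Algorithm 2 | Optimal $(\eta_1,\eta_2)$ |
|---|---|---|---|
| 1.5 | 1 | 1 | (1, 0) |
| 1 | 1.083 | 1.083 | (2/3, 0) |
| 0.75 | 1.25 | 1.25 | (0.5, 0) |
| 0.6 | 1.4 | 1.45 | (0.2, 0.6) |
| 0.5 | 1.5 | 1.667 | (0, 1) |
| 0.1 | 5.1 | 7.533 | (0, 0.2) |

To halve the discrepancy, the best method is to halve the learning rate of Algorithm 2, which raises the regret by 25%. To go further, one should shift weight to the two alternating models. In these rows $\eta_3=0$, so each worker still sends only one vector per cycle.

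## 5 Conclusions

On high-dimensional adversarial losses, low regret requires the workers to disagree. For large staleness, many workers and many cycles, we found the required time-averaged discrepancy with its leading constant. The merge rule of [AS] is optimal whenever the target regret is at most $5/4$ of the sequential one, and it can be improved beyond that point.

The size thresholds in our proofs are large polynomials in $1/\varepsilon$, and we did not optimize them. We leave open the full curve for a fixed number of workers, for low dimension, and for a uniform bound on $\Delta_t$. We also do not treat workers with unequal speeds, which Algorithm 1 of [AS] allows.

## Appendix A Proofs

We write $\mathrm{Id}$ for the identity matrix. The Cauchy–Schwarz inequality gives, for any vectors $v_1,\dots,v_M$,
$$\sum_iv_iv_i^\top\succeq\frac1M\Big(\sum_iv_i\Big)\Big(\sum_iv_i\Big)^{\!\top}. \tag{5}$$

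### Proof of Lemma 3.1

(a) Every local model lies within $D_t/2$ of the common point $-\sum_{s\le\pi(t)}K_{ts}\bar g_s$. Hence $\Delta_t\le D_t$. The mean minimizes the mean squared distance, so $\frac1W\sum_w\|x_{t,w}-x_t\|^2\le D_t^2/4$.

Smoothness and convexity at $x_{t,w}$ give
$$f_{t,w}(x_t)-f_{t,w}(x^*)\le\langle g_{t,w},x_t-x^*\rangle+\tfrac H2\|x_t-x_{t,w}\|^2 .$$
Averaging over $w$ and summing over $t$ gives the last term of (1), plus $\sum_t\langle\bar g_t,x_t-x^*\rangle$. Since $x_t=-\sum_{s<t}K_{ts}\bar g_s$,
$$\sum_t\langle\bar g_t,x_t\rangle=\frac12\sum_tK_{tt}\|\bar g_t\|^2-\frac12\sum_{s,t}K_{ts}\langle\bar g_s,\bar g_t\rangle\le\frac{L^2}2\operatorname{tr}K-\frac\eta2\|S\|^2, \tag{6}$$
where $S=\sum_t\bar g_t$. Finally, $-\langle S,x^*\rangle\le F\|S\|\le F^2/(2\eta)+\eta\|S\|^2/2$.

(b) Two workers with opposite constant gradients of norm $L$ are at distance $2\eta L\tau_t$.

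For the regret, give all workers the same linear losses, with gradients of norm $L$. By the identity in (6), the regret against the best comparator is
$$\eta L^2T/2-\eta\|S\|^2/2+F\|S\|.$$
Using two directions for $T/2$ iterations each, we can give $\|S\|$ any value in $[0,LT]$. Take $\|S\|=\min\{F/\eta,LT\}$. ∎

### Proof of Lemma 3.2

For an orthogonal matrix $U$, use the losses $f_{t,w}(x)=L\langle Ug_{t,w},x\rangle$. Let $x_{t,w}(U)$ be the resulting model, averaged over the seed. Choosing the best comparator gives
$$R\ge LF\|S\|+\frac LW\sum_{t,w}\langle U\bar g_t,x_{t,w}(U)\rangle . \tag{7}$$
We average (7) over Haar-distributed $U$.

Fix $t,w$ and put $a=P_{t,w}\bar g_t$. The reflection $O=2P_{t,w}-\mathrm{Id}$ fixes the view, so $x_{t,w}(UO)=x_{t,w}(U)$. Also, $UO$ has the same law as $U$, and $(\bar g_t+O\bar g_t)/2=a$. Therefore
$$\mathbb E\langle U\bar g_t,x_{t,w}(U)\rangle=\mathbb E\langle Ua,x_{t,w}(U)\rangle .$$
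Workers with $a=0$ contribute nothing.

Otherwise, let $B$ be the set of workers with the same sequence as $w$. They share the vector $a$, and $|B|\ge2$. Let $\sigma$ be a permutation of $B$ without fixed points.

Let $O'$ be the reflection that fixes $V_t$ and negates its orthogonal complement. The view contains $V_t$ and $\bar g_t\perp V_t$, so $a\perp V_t$ and $O'a=-a$. By Haar invariance,
$$\sum_{v\in B}\mathbb E\langle Ua,x_{t,v}(U)\rangle=\frac12\sum_{v\in B}\mathbb E\big\langle Ua,\ x_{t,v}(U)-x_{t,\sigma(v)}(UO')\big\rangle . \tag{8}$$

Consider the loss sequence that uses $U$ everywhere, except that worker $\sigma(v)$ uses $UO'$ at the iterations in $Q_t$. The maps $U$ and $UO'$ agree on public vectors. So on this single sequence, the expected models of $v$ and $\sigma(v)$ are $x_{t,v}(U)$ and $x_{t,\sigma(v)}(UO')$. By Jensen's inequality their distance is at most $\Delta_t$.

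Thus (8) is at least $-|B|\,\|a\|\Delta_t/2$. Summing over the sets $B$ and over $t$ proves (2). ∎

### Proof of Theorem 3.3

*Lower bound.* Put $b=F/\Delta$ and $j=\lfloor b^2\rfloor$, so that $1\le j\le T/\tau$. Choose the $j$ blocks on which $\sum\Delta_t$ is smallest. Their total is at most $j\tau\Delta$.

Take orthonormal vectors $u_1,\dots,u_j$. Give every worker $u_i$ throughout the $i$-th chosen block, and zero elsewhere. This configuration is admissible and has $\|S\|=\tau\sqrt j$. Its leak is at most $1$ on the chosen blocks and zero elsewhere. By (2),
$$R\ge LF\tau\sqrt j-\tfrac12j\tau L\Delta=\tfrac12L\tau\Delta\big(b^2-(b-\sqrt j)^2\big)\ge\tfrac12L\tau\Delta(b^2-1).$$

*Upper bound.* We use a periodic Fejér kernel. Put
$$\gamma=F/(L\sqrt T),\qquad m=\lfloor\Delta/(L\gamma)\rfloor+1,\qquad M=\tau+m-1 .$$
For $i\in\mathbb Z_M$, let $v_i$ be the indicator of the iterations congruent modulo $M$ to one of $i,\dots,i+m-1$. Set $K=\frac\gamma m\sum_iv_iv_i^\top$. Then $K_{tt}=\gamma$, and (5) gives $K\succeq\frac{\gamma m}M\mathbf 1\mathbf 1^\top$.

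For $1\le d<\tau$ we have $M-d\ge m$, so $K_{t,t-d}=\gamma(1-d/m)_+$. Hence $D_t(K)\le L\gamma(m-1)\le\Delta$. Since $\gamma m\ge\Delta/L$, inequality (1) gives
$$R\le\frac{F^2(\tau-1+m)}{2\gamma m}+\frac{\gamma L^2T}2\le\frac{LF^2\tau}{2\Delta}+LF\sqrt T .\qquad∎$$

### Proof of Lemma 3.4

Put
$$\kappa=\varepsilon/7,\qquad k_1=\lceil2Z^2/\kappa^2\rceil+1,\qquad k=k_1(\lfloor Z/\kappa\rfloor+1),\qquad N_0=Z^2k^2/\kappa^4 ,$$
and let $m=\lceil\kappa^2\tau/Z^2\rceil\le\tau$.

**Step 1: segments and classes.** The function $t+\pi(t)$ is strictly increasing. Call the nonempty level sets of $\lfloor(t+\pi(t))/m\rfloor$ *segments*, and call this integer the segment's *index*. Each segment $I$ is an interval, and
$$(\max I-\min I)+(\pi(\max I)-\pi(\min I))\le m-1 . \tag{9}$$

The *lead-in* of $I$ is the union of all segments contained in
$$\bigcap_{t\in I}Q_t=\{s:\pi(\max I)<s<\min I\}.$$
For $t\in I$, at most $m-1$ elements of $Q_t$ lie outside this intersection, by (9). At most $m-1$ more lie in a segment that crosses its left end. So at most $2(m-1)$ elements of $Q_t$ lie outside the lead-in.

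Round each $\lambda_t$ down to a multiple of $\kappa/\tau$. A *class* $C$ consists of the iterations of one segment that have the same rounded weight, denoted $\lambda_C$. A class has the lead-in of its segment. Its *colour* is the pair consisting of $\lambda_C$ and the segment index modulo $k_1$. There are $k$ possible colours.

Distinct classes of one colour have disjoint lead-ins. Indeed, if $s\in Q_t\cap Q_{t'}$, then $|t-t'|<\tau$ and $|\pi(t)-\pi(t')|<\tau$. The two segment indices then differ by less than $2\tau/m+1\le k_1$.

**Step 2: a piecewise constant Gram matrix.** Define a symmetric matrix $A$ with zero diagonal as follows. Let $s<t$ and $t\in C$. If $s$ is in the lead-in of $C$, let $A_{st}$ be $G_{st}$ clipped to $[-\lambda_C,\lambda_C]$. Otherwise let $A_{st}=0$.

The lower triangle of $G-\mathrm{Id}-A$ is a sum of two matrices. We bound each by $\|E\|^2\le(\text{largest absolute row sum})(\text{largest absolute column sum})$.

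- The clipping errors have size at most $\kappa/\tau$, with at most $\tau$ in each row and column. This matrix has norm at most $\kappa$.
- The deleted entries have size at most $Z/\tau$, with at most $2(m-1)$ in each row and $\tau$ in each column. This matrix has norm at most $Z\sqrt{2(m-1)/\tau}\le\sqrt2\kappa$.

Hence $\|G-\mathrm{Id}-A\|\le5\kappa$, and so $A\succeq-(1+5\kappa)\mathrm{Id}$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^T$ that averages coordinates within each class. Set
$$\Gamma=(1+6\kappa)\mathrm{Id}+\Pi A\Pi .$$
Since $\Pi\mathbf 1=\mathbf 1$, and $A$ vanishes on pairs from a common segment,
$$\Gamma\succeq\kappa\,\mathrm{Id},\qquad\Gamma_{tt}=1+6\kappa,\qquad\mathbf 1^\top\Gamma\mathbf 1\ge\mathbf 1^\top G\mathbf 1 . \tag{10}$$
Lead-ins are unions of classes. Therefore there are numbers $c_{s,C}\in[-1,1]$, equal to zero unless $s$ is in the lead-in of $C$, such that
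$$\Gamma_{st}=c_{s,C}\lambda_C\qquad\text{for }s<t,\ t\in C. \tag{11}$$

**Step 3: the configuration.** For each colour, reserve a group of $\lceil\kappa W/k\rceil\ge2$ workers. Each group is a fraction $p\in[\kappa/k,2\kappa/k]$ of the workers. Call the remaining workers the *majority*.

Choose a basis $y_1,\dots,y_T$ of $\mathbb R^T$ with Gram matrix $\Gamma$. Its dual basis $y_t^*$ has Gram matrix $\Gamma^{-1}\preceq\kappa^{-1}\mathrm{Id}$. Choose orthonormal vectors $e_C$, one for each class, in the orthogonal complement of $\mathbb R^T$ in $\mathbb R^{2T}$. The precursor of class $C$ is
$$h_C=e_C+\frac{\lambda_C}p\sum_{t\in C}y_t^* .$$
It satisfies
$$\langle h_C,y_t\rangle=\begin{cases}\lambda_C/p,&t\in C,\\0,&t\notin C,\end{cases}\qquad\quad\|h_C\|^2\le1+\frac{Z^2k^2}{\kappa^3\tau}\le1+\kappa . \tag{12}$$

At each iteration $s$ in the lead-in of $C$, give $c_{s,C}h_C$ to the group with the colour of $C$. By Step 1, these instructions never conflict. At all other times a group receives zero. Give every majority worker the vector
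$$z_s=\frac{y_s-p\sum_Cc_{s,C}h_C}{1-kp}.$$
Then $\bar g_s=y_s$. By (11) and (12),
$$\langle z_s,y_t\rangle=0\qquad\text{whenever }s<t. \tag{13}$$

**Step 4: admissibility and leak.** Fix $t\in C$. The lead-in of $C$ lies in $Q_t$, so $c_{s,C}=0$ for every public $s$. Together with (12) and (13), this shows that both $y_t$ and $e_C$ are orthogonal to $V_t$.

By (13), $y_t$ is orthogonal to the view of each majority worker. By (12), it is orthogonal to the view of each group whose colour differs from that of $C$.

For the one remaining group, consider the vector $y_t-(\lambda_C/p)e_C$. It is orthogonal to $V_t$ and to every precursor, including $h_C$. It is therefore orthogonal to this group's view. So for workers in this group, $\|P_{t,w}y_t\|\le\lambda_C/p$, and
$$\ell_t\le p\cdot\lambda_C/p\le\lambda_t .$$
Conditions 2 and 3 of admissibility hold.

It remains to meet condition 1. The vectors $y_s$ and $h_C$ have norm at most $1+3\kappa$. The sum in $z_s$ has at most $k$ nonzero terms, and $kp\le2\kappa$. Hence every vector of the configuration has norm at most
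$$\frac{(1+3\kappa)(1+2\kappa)}{1-2\kappa}\le\frac1{1-7\kappa}.$$
Multiply all vectors by $1-7\kappa=1-\varepsilon$. The leak does not increase, and (10) gives the bound on $\|S\|$. ∎

### Proof of Theorem 3.5

Put $Z=4/\varepsilon$. On the convex set $\{(K,\eta):\eta>0,\ K\succeq\eta\mathbf 1\mathbf 1^\top\}$, define
$$J(K,\eta)=\frac{F^2}{2\eta}+\frac{L^2}2\operatorname{tr}K+\frac{LZ}{2\tau}\sum_t\big(D_t(K)-\Delta_t\big)_+ .$$
Let $\mathcal Y$ be the set of pairs $(G,\lambda)$ with $G$ symmetric, $0\le\lambda_t\le Z/\tau$, and (3). We do not require $G\succeq0$ here. Maximizing first over the entries of $G$ and then over $\lambda$ shows that
$$J(K,\eta)=\max_{(G,\lambda)\in\mathcal Y}\Big\{\frac{F^2}{2\eta}+\frac{L^2}2\operatorname{tr}(GK)-\frac L2\sum_t\lambda_t\Delta_t\Big\}.$$

The expression in braces is continuous, convex in $(K,\eta)$ and affine in $(G,\lambda)$. The set $\mathcal Y$ is compact and convex. Under these conditions, the minimax theorem of Sion (1958) lets us exchange the infimum and the maximum.

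If $G\not\succeq0$, the infimum over $(K,\eta)$ is $-\infty$. Otherwise $K=\eta\mathbf 1\mathbf 1^\top$ is optimal for each $\eta$. Minimizing over $\eta$ gives
$$\inf J=\max_{(G,\lambda)\in\mathcal Y,\ G\succeq0}\Big\{LF\sqrt{\mathbf 1^\top G\mathbf 1}-\frac L2\sum_t\lambda_t\Delta_t\Big\}.$$

Every such $G$ has $\mathbf 1^\top G\mathbf 1\le(1+2Z)T$. Apply Lemma 3.4 with accuracy $\varepsilon/(2\sqrt{1+2Z})$, and then Lemma 3.2. Using also $R\ge LF\sqrt T$, we obtain
$$\inf J\le R+\tfrac\varepsilon2LF\sqrt T\le(1+\tfrac\varepsilon2)R .$$

Choose $(K,\eta)$ with $J\le(1+\varepsilon)R$. By Lemma 3.1, Algorithm K has regret at most $(1+\varepsilon)R$, and
$$\sum_t(\Delta_t'-\Delta_t)_+\le\frac{2\tau(1+\varepsilon)R}{LZ}\le\frac{\varepsilon\tau R}L .\qquad∎$$

### Proof of Theorem 3.6

Let $B=\{t:\Delta_t<2\tau_tF/\sqrt T\}$ and $\lambda=\sqrt\varepsilon/\tau$. Take weights $\lambda_t=\lambda$ on $B$ and zero elsewhere. Define $G$ by (3) with $G_{st}=\lambda_t$ for $s\in Q_t$. Each row has fewer than $2\tau$ nonzero off-diagonal entries, each at most $1/(2\tau)$. So $G$ is diagonally dominant, and hence a test matrix.

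We have $\mathbf 1^\top G\mathbf 1=T(1+2x)$, where $x=\frac\lambda T\sum_{t\in B}\tau_t\le\sqrt\varepsilon$. Also $1+x-x^2/2\le\sqrt{1+2x}\le3/2$. Lemmas 3.2 and 3.4 give
$$(1+\varepsilon)LF\sqrt T\ge LF\sqrt T\,(1+x-2\varepsilon)-\frac{L\lambda}2\sum_{t\in B}\Delta_t .$$
Substituting the value of $x$, we get
$$\frac{L\lambda}2\sum_{t\in B}\Big(\frac{2\tau_tF}{\sqrt T}-\Delta_t\Big)\le3\varepsilon LF\sqrt T .$$
Dividing by $L\lambda T/2$ completes the proof. ∎

### Proof of Theorem 3.7

Summing over the cycles gives
$$2\sum_t\tau_t=(3\beta-1)T-2\beta^2 . \tag{14}$$

**Upper bound.** Since $\Psi$ is constant beyond $(3\beta-1)F/\sqrt T$, we may assume that $\Delta$ is at most this value.

Let $K=\sum_i\eta_iK^{(i)}$ with $\eta_i\ge0$. The three kernels partition the iterations into $1$, $2$ and $\tau$ sets. By (5), $K\succeq\bar\eta\mathbf 1\mathbf 1^\top$ with
$$\bar\eta=\eta_1+\eta_2/2+\eta_3/\tau .$$
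Among the private iterations, $K^{(2)}$ uses only those of the current cycle, and $K^{(3)}$ uses none. So the discrepancy budget is met if
$$L\big((3\beta-1)\eta_1+(\beta-1)\eta_2\big)\le\Delta . \tag{15}$$
Condition (15) also gives $D_t(K)\le2\Delta$. The last term of (1) is then at most $H\Delta^2T/2\le\frac98HF^2\tau^2$.

It remains to minimize
$$\frac{F^2}{2\bar\eta}+\frac{L^2T}2(\eta_1+\eta_2+\eta_3)$$
subject to (15) and $\eta_i\ge0$. The objective is convex and differentiable on $\{\bar\eta>0\}$. The constraints are affine and feasible, and the minimum is attained. Hence strong duality holds.

With multiplier $\lambda LT/2$ for (15), the Lagrangian is
$$\frac{F^2}{2\bar\eta}+\frac{L^2T}2\Big[\eta_1\big(1+(3\beta-1)\lambda\big)+\eta_2\big(1+(\beta-1)\lambda\big)+\eta_3\Big]-\frac{\lambda L\Delta T}2 .$$
For fixed $\bar\eta$, the minimum of the bracket is $\bar\eta\min\{V(\lambda),\tau\}$. Minimizing over $\bar\eta$ gives
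$$LF\sqrt{T\min\{V(\lambda),\tau\}}-\lambda L\Delta T/2 .$$
Since $V$ is nondecreasing and $V(1)=\tau$, the maximum over $\lambda\ge0$ is $\Psi(\Delta)$.

**Lower bound.** Put $\kappa=\varepsilon/11$ and $N=\max\{2N_0(2,\kappa),4\kappa^{-3}\}$. We show that for each $\lambda\in[0,1]$ there is an admissible configuration in $\mathbb R^{3T}$ with
$$\ell_t\le\lambda\quad\text{for all }t,\qquad\|S\|^2\ge(1-\varepsilon)TV(\lambda). \tag{16}$$

Let $\lambda_0=\min\{\lambda,1/(\beta+1)\}$ and $q=\sqrt{\lambda-\lambda_0}$. The two branches of $V$ meet at $1/(\beta+1)$. Hence
$$V(\lambda)\le V(\lambda_0)+\tau q^2,\qquad V(\lambda_0)=1+(3\beta-1)\lambda_0\le4 .$$
Choose orthonormal vectors $u_j,v_j$, one pair for each block. They span at most $T$ dimensions.

*Case 1: $q\ge\kappa$.* Give $u_j$ throughout block $j$ to a fixed set of $\lfloor qW\rfloor\ge2$ workers, and give zero to the others. Their fraction $q'$ lies in $[(1-\kappa)q,q]$. The configuration is admissible, with $\ell_t\le q'^2\le\lambda$ and $\|S\|^2=q'^2\tau T$.

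Since $\tau\ge4\kappa^{-3}$, we have $V(\lambda)\le(1+\kappa)\tau q^2$. Thus $\|S\|^2\ge(1-\kappa)^3TV(\lambda)$, and (16) holds.

*Case 2: $q<\kappa$.* Let $M$ be the tridiagonal matrix of ones indexed by the cycles, and let $J_\beta$ be the $\beta\times\beta$ matrix of ones. Put
$$G=(1-\lambda_0)\mathrm{Id}+\lambda_0\,M\otimes J_\beta .$$
Since $M\succeq-\mathrm{Id}$, we have $G\succeq(1-\lambda_0(\beta+1))\mathrm{Id}\succeq0$. So $G$ is a test matrix with all weights equal to $\lambda_0\le2/\tau$. By (14),
$$\mathbf 1^\top G\mathbf 1=TV(\lambda_0)-2\lambda_0\beta^2\ge TV(\lambda_0)-\tau\ge(1-\kappa)TV(\lambda_0).$$

Reserve two groups of $\lceil\kappa W\rceil$ workers. Each is a fraction $p\in[\kappa,2\kappa]$ of the workers. Put $\theta=q/p<1$. Throughout block $j$, give the two groups the vectors
$$\theta u_j+\sqrt{1-\theta^2}\,v_j\qquad\text{and}\qquad-\sqrt{1-\theta^2}\,v_j ,$$
respectively.

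The remaining fraction $\mu\ge1-4\kappa$ contains at least $N_0(2,\kappa)$ workers. Give them the configuration of Lemma 3.4 for $G$, with accuracy $\kappa$, in a subspace orthogonal to all $u_j,v_j$. Denote its averages by $\bar g'_t$. In block $j$, the overall average is
$$\bar g_t=qu_j+\mu\bar g'_t .$$
This vector is orthogonal to $V_t$, and the combined configuration is admissible.

On the view of the first group, the projection of $\bar g_t$ has norm at most $q\theta$. On the view of the second group it is zero. The remaining workers contribute at most $\mu^2\lambda_0$ to the leak. Thus
$$\ell_t\le pq\theta+\mu^2\lambda_0\le q^2+\lambda_0=\lambda .$$
By orthogonality,
$$\|S\|^2\ge q^2\tau T+(1-4\kappa)^2(1-\kappa)^3TV(\lambda_0)\ge(1-11\kappa)TV(\lambda).$$
This proves (16).

To finish, let $\lambda$ attain the maximum in (4), and apply (16) to $(1-\varepsilon)\lambda$. The function $V$ is concave with $V(0)\ge0$, so $V((1-\varepsilon)\lambda)\ge(1-\varepsilon)V(\lambda)$. Lemma 3.2 now gives
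$$R\ge(1-\varepsilon)LF\sqrt{TV(\lambda)}-\tfrac12(1-\varepsilon)\lambda L\Delta T=(1-\varepsilon)\Psi(\Delta).\qquad∎$$

### Proof of Corollary 3.8

Substitute $\lambda=z/\beta$ in (4). The maximizing $z$ stays bounded, because the normalized objective is at most $\sqrt{2+2z}-\delta z$ and equals $1$ at $z=0$. Hence
$$\frac{\Psi(\Delta)}{LF\sqrt T}\to\max_{z\ge0}\Big\{\sqrt{\min(1+3z,\,2+2z)}-\delta z\Big\}.$$
This objective is concave. In the four ranges of $\delta$, in the order stated, it is maximized at
$$z=0,\qquad z=\frac3{4\delta^2}-\frac13,\qquad z=1,\qquad z=\frac1{2\delta^2}-1 .$$
The resulting values are $r(\delta)$, and Theorem 3.7 gives the first claim.

By (14) and Lemma 3.1(b), Algorithm 2 has mean discrepancy $(3/2+o(1))\eta L\tau$. Write $\eta=aF/(L\sqrt T)$. The budget then reads $a\le2\delta/3+o(1)$. By both parts of Lemma 3.1, the best normalized regret tends to the minimum of $(a+1/a)/2$ over $0<a\le2\delta/3$. This is the stated ratio.

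It equals $r(\delta)$ for $\delta\ge3/4$. It exceeds $r(\delta)$ by $(3-4\delta)^2/(12\delta)>0$ on $[1/2,3/4)$, and by $\frac1{4\delta}-\frac{2\delta}3>0$ on $(0,1/2]$. ∎
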